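# How smooth must a Łojasiewicz function be for a second-order line search to converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order convergence theorem for the dwindling filter line search method of Chen and Sun assumes that the iterates have only one limit point. We determine when this follows from the Łojasiewicz gradient inequality. Let the objective be of class $C^{r-1,1}$, $r\ge4$, with a compact level set and Łojasiewicz exponent $\theta$, and let the negative curvature directions have eigenvalue residuals of the order of the gradient. If $\theta<1-1/r$, then either the iterates converge to a second-order critical point, or infinitely many filter steps raise the objective by a fixed amount. The second case is impossible for the monotone method. Neither analyticity nor definability is assumed, and for $C^\infty$ functions every $\theta<1$ is allowed. The bound is sharp: at $\theta=1-1/r$, a run with exact eigenvectors and unit step-lengths can diverge. Such a run also exists for a $C^\infty$ function that satisfies only the more general Kurdyka–Łojasiewicz inequality. Convergent runs may have infinite length. The proof therefore uses a Lyapunov function for polynomial maps whose constants depend only on degree and dimension.

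## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ has gradient $g$ and Hessian $H$. Norms are Euclidean. For a sequence $\{x_k\}$ we write $f_k,g_k,H_k$ for the values at $x_k$, and

$$w_k:=\|g_k\|,\qquad p_k:=x_{k+1}-x_k,\qquad D_k:=f_k-f_{k+1}.$$

A function is of class $C^{r-1,1}$ if its derivatives of order $r-1$ are locally Lipschitz. Every $C^r$ function qualifies. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the running indices, and $A\asymp B$ if also $B\lesssim A$.

Filters go back to Fletcher and Leyffer [7]. Gould, Sainvitu and Toint [10] used them as an acceptance test on the components of the gradient. Chen and Sun [3] let the envelope of this test shrink with the step-length, and built it into a line search that exploits negative curvature in the tradition of [9, 17, 18]. Their method, DFLS, uses two directions. The first satisfies

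$$g_k^\top s_k\le-c_1w_k^2,\qquad \|s_k\|\le c_2w_k .\tag{1.2}$$

The second is either $d_k=0$, in which case we put $\rho_k=0$, or

$$d_k=|\rho_k|v_k,\qquad \|v_k\|=1,\qquad \rho_k=v_k^\top H_kv_k<0,\qquad g_k^\top v_k\le0 .\tag{1.3}$$

As part of (1.3) we require that $\min(0,\lambda_{\min}(H_k))\to0$ along every subsequence on which $\rho_k\to0$.

Theorem 4.7 of [3] gives a second-order critical point under the hypothesis that the iterates have a unique limit point. For first-order methods, such a hypothesis is removed by the inequality of Łojasiewicz [16],

$$|f(x)-f(\bar x)|^\theta\le C\|g(x)\|\quad\text{near each critical point }\bar x .\tag{1.4}$$

Absil, Mahony and Andrews [1] showed that (1.4), with any $\theta<1$, makes strong descent sequences converge. The more general Kurdyka–Łojasiewicz (KL) inequality serves equally well [2, 14], and derivatives beyond a Lipschitz gradient play no role. Zeng, Liu, Ouyang and Milzarek [24] recently obtained a KL convergence theorem for a different line search, whose directions of nonpositive curvature come from MINRES.

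We show that for DFLS the answer depends on the higher derivatives of $f$, although the method never evaluates them. We add one condition to those of [3]:

$$\|H_kv_k-\rho_kv_k\|\le c_3w_k .\tag{1.5}$$

It holds for exact eigenvectors, and it is a residual test of the kind used to stop the Lanczos process. Let $f\in C^{r-1,1}$, $r\ge4$, have a compact level set.

- If (1.4) holds with $\theta<1-1/r$, the iterates converge to a second-order critical point if and only if $\limsup(f_{k+1}-f_k)\le0$ (Theorem 4.8). The latter is automatic without the filter, and a mild safeguard enforces it with the filter.
- For $\theta=1-1/r$ convergence can fail, with exact eigenvectors, unit step-lengths and no filter steps. It can fail in the same way for a $C^\infty$ KL function (Theorem 5.1).
- Neither (1.5) nor the condition on $f_{k+1}-f_k$ can be dropped, even for polynomials (Examples 5.2 and 5.3).

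The function $|z|^m$ has exponent $1-1/m$. So the threshold says that the order of smoothness must exceed the order of degeneracy.

The proof borrows from several sources. Kirchheim, Kopecká and Müller [12] used Whitney's extension theorem to build functions whose Lipschitz gradient is tangent to finitely many linear subspaces. Drusvyatskiy and Larsson [6] constructed $C^1$ functions with gradient tangent to a stratification. Lai and Song [15] and Chzhen and Schechtman [4] applied Lipschitz stratifications to subgradient methods for definable functions. Replacing a smooth function by Taylor polynomials on small balls is Yomdin's technique [23].

Section 2 constructs the Lyapunov function. Section 3 states the algorithm, and Section 4 proves convergence. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. A corrected squared distance

### 2.1. Motivation

The classical argument needs each step to pay for its length, in the sense that $D_k\gtrsim w_k\|p_k\|$. DFLS may take a curvature step of length $|\rho_k|\asymp w_k^{2/3}$ that gains only about $w_k^2$. The path can then be infinitely long.

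Such a step is not arbitrary, however. By (1.5), it equals $H_ku$ for a bounded vector $u$, up to an error $O(w_k)$. Suppose that $V$ has a Lipschitz gradient and satisfies $\|H\nabla V\|\lesssim\|g\|$. Then the step changes $V$ by only $O(w_k+\|p_k\|^2)$.

**Example 2.1.** If $f$ is homogeneous of degree $m$, Euler's identity gives $H(x)x=(m-1)g(x)$. So $V(x)=\|x\|^2$ has this property.

We shall correct $\|x\|^2$ so that the property holds for any polynomial, with uniform constants.

### 2.2. The construction

We use three published results.

**(S) Lipschitz stratification** ([19], [20, Proposition 1.5], [21]). Let $X\subset\mathbb R^N$ be compact and subanalytic, with finitely many given compact subanalytic subsets. There are closed subanalytic sets $X^0\subset X^1\subset\dots\subset X^N=X$ and a constant $C$ with the following properties.

- $X^0$ is finite, and each $X^j\setminus X^{j-1}$ is a smooth $j$-manifold or empty. Each given subset is a union of strata, that is, of connected components of these sets.
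- Call a vector field *stratified* if it is tangent to the strata. If $W$ is compact and $X^{j-1}\subset W\subset X^j$, every stratified $L$-Lipschitz field on $W$ extends to a stratified $CL$-Lipschitz field on $X^j$.

Here we take one of the given subsets to be a point, so that $X^0\neq\emptyset$. Stratified fields vanish on $X^0$.

**(K) Quasiconvex decomposition** [13]. A bounded subanalytic set is a finite union of pieces in each of which any two points $x,y$ are joined by an arc of length at most $C\|x-y\|$.

**(W) Whitney extension** [8, 22]. Let $E\subset\mathbb R^N$, and let $\nu:E\to\mathbb R^N$ be Lipschitz with $|\nu(x)^\top(y-x)|\le C\|x-y\|^2$ for $x,y\in E$. Then some $\psi:\mathbb R^N\to\mathbb R$ with Lipschitz gradient has $\psi=0$ and $\nabla\psi=\nu$ on $E$.

Let $P_x$ be the orthogonal projection onto the tangent space of the stratum through $x$.

**Lemma 2.2.** *If $\xi$ is a Lipschitz field on $\mathbb R^N$ that is stratified on $X^{j-1}$, then $\nu(x):=(I-P_x)\xi(x)$ is Lipschitz on $X^j$.*

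*Proof.* Put $d(x)=\operatorname{dist}(x,X^{j-1})$. By (S), extend the restriction of $\xi$ to $X^{j-1}$ to a stratified Lipschitz field $\xi'$ on $X^j$. Then $\eta=\xi-\xi'$ is Lipschitz, $\|\eta\|\lesssim d$, and $\nu=(I-P)\eta$. This settles all pairs with one point in $X^{j-1}$.

Let $x,y\in X^j\setminus X^{j-1}$, and let $e$ be a unit tangent vector at $x$. The field equal to $d(x)e$ at $x$ and to $0$ on $X^{j-1}$ is $1$-Lipschitz. Its extension is tangent at $y$, so $d(x)\|(I-P_y)e\|\le C\|x-y\|$. The two projections have equal rank, hence $d(x)\|P_x-P_y\|\le C\|x-y\|$. Therefore

$$\|\nu(x)-\nu(y)\|\le\|P_x-P_y\|\,\|\eta(x)\|+\|\eta(x)-\eta(y)\|\lesssim\|x-y\|.\qquad\square$$

**Lemma 2.3.** *Let $Z\subset\mathbb R^N$ be a linear subspace and $\delta=\operatorname{dist}(\cdot,Z)$. There is a function $U$ with Lipschitz gradient on $\mathbb R^N$ such that $\nabla U$ is stratified on $X$, and $\frac12\delta^2\le U\le\frac32\delta^2$ wherever $\delta$ is small enough.*

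*Proof.* Apply (K) to each $X^j\setminus X^{j-1}$, and list the pieces as $S_1,\dots,S_m$ in order of increasing $j$. Put $E_i=X^0\cup S_1\cup\dots\cup S_i$. Let $U_0=\chi(\delta)\delta^2$, where the cutoff $\chi$ equals $1$ near $0$ and has support so small that $\nabla U_0=0$ on $X^0$.

Suppose that $\nabla U_{i-1}$ is Lipschitz, is stratified on $E_{i-1}$, and vanishes on $Z$. Let $S_i\subset X^j\setminus X^{j-1}$. Define $\nu=(I-P)\nabla U_{i-1}$ on $E_i$ and $\nu=0$ on $Z$. By Lemma 2.2 and the bound $\|\nabla U_{i-1}\|\lesssim\delta$, the field $\nu$ is Lipschitz on $E_i\cup Z$. It vanishes on $E_{i-1}\cup Z$.

Hence the inequality in (W) holds whenever $x$ or $y$ lies in $E_{i-1}\cup Z$. For $x,y\in S_i$, take a unit-speed arc $\Gamma$ from (K). Since $\nu(\Gamma)\perp\Gamma'$ almost everywhere,

$$|\nu(x)^\top(y-x)|=\Big|\int(\nu(x)-\nu(\Gamma))^\top\Gamma'\Big|\lesssim\|x-y\|^2 .$$

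Let $\psi$ be given by (W) for the set $E_i\cup Z$. Then $|\psi|\lesssim\delta^2$ and $\|\nabla\psi\|\lesssim\delta$. So $q=\psi/\delta^2$ satisfies $|q|\lesssim1$, $\|\nabla q\|\lesssim\delta^{-1}$, and $\|\nabla^2q\|\lesssim\delta^{-2}$ almost everywhere. It follows that

$$\tilde\psi:=\frac{\delta^2}{2m}\sin(2mq),$$

extended by zero on $Z$, has a Lipschitz gradient. Moreover $|\tilde\psi|\le\delta^2/(2m)$, and $\nabla\tilde\psi=\nu$ on $E_i\cup Z$. Put $U_i=U_{i-1}-\tilde\psi$. Then $U=U_m$ has the stated properties. $\square$

Uniform stratifications of families exist [11], but a flattening argument lets us use a single stratification.

**Theorem 2.4.** *Given $n$ and $m$, there is a constant $C$ with the following property. For every polynomial map $G:\mathbb R^n\to\mathbb R^n$ of degree at most $m$, there is a function $V$ on the closed unit ball, with $C$-Lipschitz gradient, such that*

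$$\tfrac12\|x\|^2\le V(x)\le\tfrac32\|x\|^2,\qquad \|DG(x)\nabla V(x)\|\le C\|G(x)\| .$$

*Proof.* Write $G=G_b$, where $b$ is the vector of coefficients. By homogeneity we may assume $\|b\|\le1$. In the space of variables $(b,\sigma,y,z)$, consider the compact semialgebraic sets

$$X_1=\{(b,\sigma,\sigma^2x,0)\},\qquad X_2=\{(b,\sigma,\sigma^2x,\sigma^2G_b(x))\},$$

where $\|b\|\le1$, $0\le\sigma\le1$ and $\|x\|\le1$. Stratify $X_1\cup X_2$ compatibly with both sets, and apply Lemma 2.3 with $Z=\{y=z=0\}$. The resulting $U$ depends only on $n$ and $m$.

Fix $b$, $x$ and $\sigma>0$, and let $\pi_1\in X_1$ and $\pi_2\in X_2$ be the corresponding points. Tangency gives $\nabla_zU(\pi_1)=0$. Near $\pi_2$, the set $X_2$ lies in the graph $z=\sigma^2G_b(y/\sigma^2)$. The partial derivatives of this function in $b$ and $\sigma$ are $O(\sigma)$, and its derivative in $y$ is $DG(x)$. Also $\|\nabla U(\pi_2)\|\lesssim\sigma^2$, because $\nabla U$ vanishes on $Z$. Tangency at $\pi_2$ therefore gives

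$$\nabla_zU(\pi_2)=DG(x)\nabla_yU(\pi_2)+O(\sigma^3).$$

Since $\|\pi_1-\pi_2\|=\sigma^2\|G(x)\|$, and $DG$ is uniformly bounded, we obtain

$$\|DG(x)\nabla_yU(\pi_1)\|\lesssim\sigma^2\|G(x)\|+\sigma^3 .$$

For small $\sigma$, the function $V_\sigma(x)=\sigma^{-4}U(b,\sigma,\sigma^2x,0)$ thus has all the required properties, except for an additional $O(\sigma)$ in the last inequality. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ as $\sigma\to0$. Its limit is $V$. $\square$

### 2.3. A displacement inequality for smooth functions

**Proposition 2.5.** *Let $f\in C^{r-1,1}$, $r\ge3$, and let $\Omega$ be compact. There is a constant $C$ such that, for all $R\in(0,1]$, all $x_0,\dots,x_N\in\Omega$ and all vectors $u_k$,*

$$\|x_N-x_0\|\le R+C\sum_{k<N}\omega_k,$$

*where*

$$\omega_k:=\|p_k-H_ku_k\|+\frac{(w_k+R^{r-1})\|u_k\|}{R}+\min\Big(\|p_k\|,\frac{\|p_k\|^2}{R}\Big).$$

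*Proof.* Fix an index $l$. Let $G$ be the Taylor polynomial of $g$ at $x_l$ of degree $r-2$. On the ball $B$ of radius $2R$ about $x_l$, we have $\|g-G\|\lesssim R^{r-1}$ and $\|H-DG\|\lesssim R^{r-2}$.

Rescaling Theorem 2.4 gives a function $V$ on $B$ with $V\ge\frac12\|x-x_l\|^2$, $V(x_l)=0$, a uniformly Lipschitz gradient, and $\|DG\nabla V\|\lesssim\|G\|$. In particular $\|\nabla V\|\lesssim R$, and so

$$\|H\nabla V\|\lesssim\|g\|+R^{r-1}\quad\text{on }B .$$

If $x_k,x_{k+1}\in B$, then $\|p_k\|\le4R$, and the symmetry of $H_k$ gives

$$V(x_{k+1})-V(x_k)\le u_k^\top H_k\nabla V(x_k)+\nabla V(x_k)^\top(p_k-H_ku_k)+C\|p_k\|^2\lesssim R\,\omega_k .$$

Let $l'>l$ be the first index with $\|x_{l'}-x_l\|>R$. If $\|p_{l'-1}\|\ge R$, then $\|x_{l'}-x_l\|\le2\|p_{l'-1}\|\le2\omega_{l'-1}$. Otherwise $x_l,\dots,x_{l'}\in B$, and $R^2/2\le V(x_{l'})\lesssim R\sum_{l\le k<l'}\omega_k$. In both cases

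$$\|x_{l'}-x_l\|\lesssim\sum_{l\le k<l'}\omega_k .$$

Start with $l=0$ and repeat. The last, incomplete stretch contributes at most $R$. $\square$

## 3. The dwindling filter line search algorithm

Fix $\mu\in(0,\frac12)$, $\beta\in(0,1)$, $\tau>0$, $\gamma\in(0,1/\sqrt n]$ and a nondecreasing function $\phi:(0,1]\to(0,1]$. This covers both dwindling and fixed envelopes. Put

$$m_k(p)=g_k^\top p+\tfrac12\min(p^\top H_kp,0).$$

A step $p$ passes the *Armijo test* if $f(x_k+p)-f_k\le\mu m_k(p)$. A gradient $g^+$ obtained with step-length $\alpha$ passes the *filter test* if, for every $g_l$ in the filter, some component $j$ satisfies

$$|g_j^+|\le|g_{l,j}|-\gamma\phi(\alpha)\|g_l\| .$$

**Algorithm 1 (DFLS [3]).** Start with an empty filter and $F_0=f_0$. At iteration $k$, choose $s_k$ and $d_k$ satisfying (1.2) and (1.3).

1. If $m_k(s_k)\le\tau m_k(d_k)$, put $F_{k+1}=F_k$ and try $\alpha=1,\beta,\beta^2,\dots$ until one of the following applies.
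   - *Armijo step.* If $\alpha s_k$ passes the Armijo test, accept it.
   - *Filter step.* Otherwise, accept it if $d_k=0$, $f(x_k+\alpha s_k)\le F_k$, and the new gradient passes the filter test. Insert this gradient, and delete the entries that exceed it in modulus in every component.
2. If $m_k(s_k)>\tau m_k(d_k)$, take a *curvature step* $\alpha d_k$. If $d_k$ fails the Armijo test, backtrack by factors $\beta$ until it is passed. If $d_k$ passes, use any $\alpha\ge1$ that passes. Put $F_{k+1}=f_{k+1}$ and empty the filter.

Step 5 of [3], read literally, takes $\alpha=1$ when $d_k$ passes. Our convergence proof also allows extrapolation. It never uses the fact that an admissible filter step must be taken, so such steps may be restricted or disabled.

We consider infinite runs with $g_k\ne0$. By induction, $f_k\le F_k$ and $\{F_k\}$ is nonincreasing. In the two lemmas below, $H$ is locally Lipschitz and $\Omega:=\{x:f(x)\le f_0\}$ is compact.

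**Lemma 3.1.** *There is $a\in(0,1]$ such that all step-lengths are at least $a$, and $D_k\ge aw_k^2$ at Armijo steps. At a curvature step with step-length $\alpha$,*

$$D_k\gtrsim\alpha w_k^2+\alpha^2|\rho_k|^3+w_k\|p_k\|^2 .\tag{3.1}$$

*If (1.5) holds, then with $u_k=-\alpha v_k$,*

$$D_k\gtrsim w_k\big(w_k\|u_k\|+\|p_k-H_ku_k\|+\|p_k\|^2\big).\tag{3.2}$$

*Proof.* All trial points with $\alpha\le1$ lie in a fixed ball. By Taylor's theorem,

$$f(x_k+\alpha s_k)-f_k-m_k(\alpha s_k)\lesssim\alpha^2w_k^2,\qquad f(x_k+\alpha d_k)-f_k-m_k(\alpha d_k)\lesssim\alpha^3|\rho_k|^3 .$$

On the other hand, $|m_k(\alpha s_k)|\ge\alpha c_1w_k^2$ and $|m_k(\alpha d_k)|\ge\frac12\alpha^2|\rho_k|^3$. So the Armijo test holds for all $\alpha$ below a fixed threshold. This proves the first two claims.

At a curvature step, the switching test gives

$$c_1w_k^2<\tau|m_k(d_k)|\le\tau\big(w_k|\rho_k|+\tfrac12|\rho_k|^3\big).$$

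As $\rho_k$ is bounded, this implies $w_k\lesssim|\rho_k|$. Now $D_k\ge\mu a\alpha|m_k(d_k)|\gtrsim\alpha w_k^2$. Also $D_k\gtrsim\alpha^2|\rho_k|^3=|\rho_k|\|p_k\|^2\gtrsim w_k\|p_k\|^2$. This proves (3.1). Finally, $\|p_k-H_ku_k\|=\alpha\|H_kv_k-\rho_kv_k\|\le c_3\alpha w_k$, which gives (3.2). $\square$

**Lemma 3.2.** *Let $x_l$ and $x_{l'}$, $l<l'$, be produced by filter steps, with no curvature step between them. Then some component $j$ satisfies*

$$|g_{l',j}|\le|g_{l,j}|-\gamma\phi(a)\min_{l\le i<l'}w_i .$$

*Consequently, a stretch of iterates with $w_i\ge\delta$ and no curvature step contains at most $N(\delta)<\infty$ points produced by filter steps.*

*Proof.* An entry is deleted only in favor of a componentwise smaller one. So when $x_{l'}$ is tested, the filter holds some $g_i$, $l\le i<l'$, with $|g_{i,j}|\le|g_{l,j}|$ for all $j$. The filter test against $g_i$ gives the inequality. The second claim follows by the pigeonhole principle, since $g$ is bounded on $\Omega$. $\square$

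## 4. Convergence analysis

**Assumption 4.1.** *The function $f$ is of class $C^{r-1,1}$ for an integer $r\ge4$, the level set $\Omega$ is compact, and (1.4) holds at every critical point in $\Omega$ with an exponent $\theta\in(0,1-1/r)$.*

A $C^\infty$ function with $\Omega$ compact satisfies this assumption for large $r$ as soon as (1.4) holds at each critical point with some exponent below $1$.

By compactness, $f$ has finitely many critical values on $\Omega$. For the same reason, for every $f^*$,

$$|f(x)-f^*|^\theta\lesssim\|g(x)\|\quad\text{for all }x\in\Omega\text{ with }f(x)\text{ close to }f^* .\tag{4.1}$$

We first prove a criterion that does not refer to a particular algorithm. When all $u_k$ vanish, it reduces in essence to the strong descent condition of [1].

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Let $\{x_k\}\subset\Omega$, and let $\mathcal K$ be a set of indices such that*

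1. *$\sum_{k\notin\mathcal K}\|p_k\|<\infty$;*
2. *for $k\in\mathcal K$, we have $D_k>0$, and (3.2) holds for some vector $u_k$;*
3. *$f_{k'}\le f_{k+1}$ whenever $k<k'$ both belong to $\mathcal K$.*

*Then $\{x_k\}$ converges to a point $x^*$. If $\mathcal K$ contains every index, then*

$$\|x_k-x^*\|=O\big((f_k-f(x^*))^{\nu}\big),\qquad \nu:=\min\Big(\frac{1-\theta}2,\ 1-\frac{\theta r}{r-1}\Big)>0 .$$

*Proof.* We may assume that $\mathcal K$ is infinite. Along $\mathcal K$, the values $f_k$ decrease strictly to a limit $f^*$. Let $k_j$ be the first $k\in\mathcal K$ with $f_k-f^*\le2^{-j}$, and put $\mathcal K_j=\mathcal K\cap[k_j,k_{j+1})$. For large $j$, condition 3 and (4.1) give

$$\sum_{k\in\mathcal K_j}D_k\le2^{-j},\qquad w_k\gtrsim2^{-j\theta}\quad(k\in\mathcal K_j).$$

Put $\kappa=\max\big(\frac{1-\theta}2,\frac\theta{r-1}\big)$, so that $\nu=1-\theta-\kappa\le\kappa$. Apply Proposition 2.5 with $R=2^{-j\kappa}$, taking $u_k=0$ for $k\notin\mathcal K$.

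For $k\notin\mathcal K$ we have $\omega_k\le2\|p_k\|$. For $k\in\mathcal K_j$ we have $R^{r-1}\le2^{-j\theta}\lesssim w_k$, so (3.2) gives

$$\omega_k\lesssim \frac{D_k}{w_kR}\lesssim2^{j(\theta+\kappa)}D_k .$$

Hence, for $k_j\le l\le k_{j+1}$,

$$\|x_l-x_{k_j}\|\lesssim2^{-j\nu}+\sum_{k\in[k_j,k_{j+1})\setminus\mathcal K}\|p_k\| .$$

The right-hand side is summable in $j$, and both claims follow. $\square$

**Corollary 4.3.** *Suppose Assumption 4.1, (1.3) and (1.5) hold. Let $p_k=e_k+\alpha_kd_k$, where $0\le\alpha_k\lesssim1$ and $\|e_k\|\lesssim w_k+\rho_k^2$. If $D_k\gtrsim w_k^2+|\rho_k|^3>0$, then $\{x_k\}$ converges to a second-order critical point, at the rate given in Theorem 4.2.*

*Proof.* Take $u_k=-\alpha_kv_k$, or $u_k=0$ if $d_k=0$. The right-hand side of (3.2) is then $O(w_k^2+w_k\rho_k^2)=O(w_k^2+|\rho_k|^3)$. So Theorem 4.2 applies, and $D_k\to0$ gives $w_k\to0$ and $\rho_k\to0$. $\square$

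For example, this covers the two-step method of Curtis and Robinson [5] with leftmost eigenvectors of length $|\lambda_{\min}|$. Indeed, the gradient at its intermediate point is $g_k+O(\rho_k^2)$, so the required decrease follows from [5, (5)].

We now turn to DFLS, where the task is to control the filter steps. Lemmas 4.4–4.7 assume Assumption 4.1 but not (1.5).

**Lemma 4.4.** *Along some subsequence, $w_k\to0$ and $\rho_k\to0$.*

*Proof.* At a curvature step, $F_{k+1}\le F_k-D_k$. If there are infinitely many such steps, then $D_k\to0$ along them, and (3.1) applies.

Otherwise, suppose $w_k\ge\delta>0$ for all large $k$. By Lemma 3.2, all late steps are Armijo steps, and $f_k\to-\infty$, which is impossible. So $w_k\to0$ along a subsequence. Along it, $\frac\tau2|\rho_k|^3\le|m_k(s_k)|\to0$. $\square$

**Lemma 4.5.** *If $\limsup(f_{k+1}-f_k)\le0$, then $\{f_k\}$ converges.*

*Proof.* If not, choose an interval $[c,c']$, $c<c'$, that lies strictly between $\liminf f_k$ and $\limsup f_k$ and contains no critical value. Then $\|g\|\ge\delta>0$ on $\Omega\cap f^{-1}[c,c']$.

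The sequence $f_k$ crosses this interval upward infinitely often. No curvature step can end below $c'$, because $F_k\ge\limsup f_i$ for all $k$. By Lemma 3.2, each crossing therefore contains at most $N(\delta)+1$ steps that increase $f$. One of them increases $f$ by at least $(c'-c)/(N(\delta)+1)$, a contradiction. $\square$

The next lemma shows that, near critical points, the filter can postpone descent only for a bounded number of iterations.

**Lemma 4.6.** *There is $M$ with the following property. If $w_k\le1/M$, there is $l\in[k,k+M]$ such that none of the iterations $k,\dots,l-1$ is a curvature step, and either*

- *(i) $f_l\le f_k-w_k^2/M$, or*
- *(ii) iteration $l$ is a curvature step and $w_l\ge w_k/M$.*

*Proof.* Suppose that $k_i$ violates the statement for $M=i$. We pass to subsequences freely. Then $x_{k_i}\to\bar x$ with $g(\bar x)=0$, and $g_{k_i}/w_{k_i}\to u$ with $\|u\|=1$. Iteration $k_i$ is not a curvature step, since (ii) would then hold with $l=k_i$. The switching test gives $\rho_{k_i}\to0$, so $H(\bar x)\succeq0$.

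Let $Q(y)=u^\top y+\frac12y^\top H(\bar x)y$. There is $\delta>0$ such that

$$Q(y)\ge0\ \Longrightarrow\ \|\nabla Q(y)\|\ge\delta .$$

Indeed, if $u$ has a nonzero component in $\ker H(\bar x)$, then $\nabla Q$ has that same component everywhere. Otherwise $\min Q<0$ and $Q-\min Q\lesssim\|\nabla Q\|^2$.

The number of consecutive non-curvature steps starting at $k_i$ tends to some $m^*\le\infty$. Such steps satisfy $\|p_k\|\le c_2w_k$ and $w_{k+1}\lesssim w_k$. By a diagonal argument, for every finite $m\le m^*$,

$$\frac{x_{k_i+m}-x_{k_i}}{w_{k_i}}\to y_m,\qquad\frac{g_{k_i+m}}{w_{k_i}}\to\nabla Q(y_m),\qquad\frac{f_{k_i+m}-f_{k_i}}{w_{k_i}^2}\to Q(y_m).$$

Since (i) fails, $Q(y_m)\ge0$, and hence $\|\nabla Q(y_m)\|\ge\delta$. If $m^*$ were finite, (ii) would hold for large $i$. So $m^*=\infty$.

We may assume that the type of iteration $k_i+m$ is independent of $i$ for large $i$. An Armijo step gives $Q(y_{m+1})\le Q(y_m)-a\delta^2$. Thus infinitely many $y_m$ come from filter steps. For any two of these, $m<m'$, Lemma 3.2 gives a component $j$ with

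$$|\partial_jQ(y_{m'})|\le|\partial_jQ(y_m)|-\gamma\phi(a)\delta .$$

The integer parts of $|\partial_jQ(y_m)|/(\gamma\phi(a)\delta)$ then form an infinite sequence in $\mathbb N^n$ with no componentwise nondecreasing pair. This contradicts Dickson's lemma. $\square$

**Lemma 4.7.** *If $f_k\to f^*$, then the Armijo and filter steps have finite total length.*

*Proof.* Put $\Psi(t)=\operatorname{sign}(t-f^*)|t-f^*|^{1-\theta}$. By scaling,

$$\Psi(t)-\Psi(t-h)\lesssim h\,(t-f^*)^{-\theta}\qquad(t>f^*,\ h>0).\tag{4.2}$$

Let $k$ be large with $w_k\le1/M$, and take $l$ from Lemma 4.6. Put $k^+=l$ in case (i), and $k^+=l+1$ in case (ii). The steps $k,\dots,l-1$ have total length $O(w_k)$. Hence $w_l\lesssim w_k$ and $|f_l-f_k|\lesssim w_k^2$.

In case (i), (4.1) gives $|t-f^*|^\theta\lesssim w_k$ for all $t\in[f_l,f_k]$. So

$$\Psi(f_k)-\Psi(f_l)\gtrsim\frac{f_k-f_l}{w_k}\gtrsim w_k .$$

In case (ii), we have $f^*\le F_{l+1}=f_{l+1}<f_l\le F_k$. Therefore

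$$\Delta:=\Psi(F_k)-\Psi(F_{k^+})\ge\Psi(f_l)-\Psi(f_{l+1})\gtrsim D_l(f_l-f^*)^{-\theta}\gtrsim D_l/w_l .$$

By (3.1), $w_k\lesssim w_l\lesssim\Delta$ and $\|p_l\|^2\lesssim\Delta$. Also $|f_l-f_k|\lesssim w_l^2\lesssim D_l$, so (4.2) gives $\Psi(f_{k^+})-\Psi(f_k)\lesssim\Delta$.

Thus there are constants $C,C'$ such that, in both cases,

$$w_k\le C\big(\Psi(f_k)-\Psi(f_{k^+})\big)+C'\big(\Psi(F_k)-\Psi(F_{k^+})\big).\tag{4.3}$$

The right-hand side tends to zero as $k\to\infty$, and so does $\|p_l\|$ in case (ii). Hence $w_{k^+}\le1/M$ for large $k$, and the construction can be repeated from $k^+$. Lemma 4.4 supplies a starting index. Summing (4.3) over the successive blocks proves the claim. $\square$

**Theorem 4.8.** *Suppose Assumption 4.1 holds and the curvature steps satisfy (1.5). Then the iterates of DFLS converge to a second-order critical point if and only if*

$$\limsup_{k\to\infty}(f_{k+1}-f_k)\le0 .\tag{4.4}$$

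*In particular, they converge if there are only finitely many filter steps. They also converge if filter steps are required to satisfy $f_{k+1}\le f_k+\eta_k$ for some sequence $\eta_k\to0$.*

*Proof.* Necessity is clear. Assume (4.4), and let $\mathcal K$ be the set of curvature steps. Lemmas 4.5 and 4.7 give condition 1 of Theorem 4.2, and Lemma 3.1 gives condition 2. Condition 3 holds because $f_{k'}\le F_{k'}\le F_{k+1}=f_{k+1}$. So the iterates converge. By Lemma 4.4 and (1.3), the limit is second-order critical. $\square$

**Remark 4.9.** At a curvature step, (3.1) gives $\|p_k\|^3\lesssim\alpha D_k\lesssim D_k^2/w_k^2\lesssim D_k^3/w_k^4$. Hence, under (4.4), the whole path has finite length if $\theta<3/4$, and (1.5) is then unnecessary. Theorem 4.8 shows how far extra derivatives move this barrier.

## 5. Counterexamples

The first result shows that the exponent in Assumption 4.1 cannot be improved.

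**Theorem 5.1.** *Fix the parameters of Algorithm 1. In each of the following classes there is a function $f\ge0$ on $\mathbb R^5$, vanishing at all its critical points, for which some run of DFLS with a compact level set does not converge:*

- *(a) $f\in C^{r-1,1}$ and (1.4) holds with $\theta=1-1/r$, for any given integer $r\ge4$;*
- *(b) $f\in C^\infty$ and $\|g\|\gtrsim f\log^2(1/f)$ near the critical points, which is a KL inequality.*

*In this run, (1.2) holds for suitable $c_1,c_2$, and $v_k$ is an exact leftmost eigenvector whenever $H_k\not\succeq0$. Every step passes the Armijo test with $\alpha=1$ and is taken with $\alpha=1$.*

*Proof.* We place a thin coiled valley at each of a sequence of heights. Curvature steps follow each coil over a fixed distance.

*Step 1: a coil.* In $\mathbb R^4=\mathbb C^2$, let

$$N(t)=\frac{(e^{2it},e^{it})}{\sqrt2},\qquad c(t)=-\int_0^t(2+\cos2t')\,N'(t')\,dt' .$$

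Over one period, $c$ advances by the vector $e=(-\sqrt2\pi i,0)\neq0$, while its second component traces a closed strictly convex curve once. So $c$ is embedded and has a tubular neighborhood of some radius $\delta_0>0$.

Parametrize $c$ by arc length $\ell$, with period $S$ and unit tangent $T$. The field $N$ is normal, $dN/d\ell$ is parallel to $T$, and $N^\top T'=1/(2+\cos2t)\ge1/3$. Complete $N_1=N$ to an orthonormal normal frame $N_1,N_2,N_3$ whose derivatives are parallel to $T$.

For $Y$ in the tube, let $c(\ell(Y))$ be the nearest point of the curve. Put

$$\mathbf n=Y-c(\ell),\qquad \Phi=\tfrac12\|\mathbf n\|^2,\qquad q=\mathbf n^\top T',\qquad \nu_i=\mathbf n^\top N_i .$$

We take $\delta_0$ so small that $|q|\le\frac12$. Direct differentiation gives

$$\nabla\Phi=\mathbf n,\qquad\nabla\ell=\frac T{1-q},\qquad\nabla^2\Phi=I-\frac{TT^\top}{1-q},\qquad\nabla\nu_i=N_i .$$

Let $\nu^0=(\delta_0/4,0,0)$. Choose $\delta_1>0$ so that $\|\mathbf n\|\le\delta_0/3$ and $q\ge\delta_0/24$ on $\mathcal T:=\{\|\nu-\nu^0\|\le\delta_1\}$.

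Put $\Phi_b=\Phi-b\ell$ for small $b>0$. On $\mathcal T$, the least eigenvalue $\hat\rho$ of $\nabla^2\Phi_b$ is simple and satisfies $-\hat\rho\asymp1$. It has a unit eigenvector $v=T+O(b)$. Differentiating the identity $\|\nabla\Phi_b\|^2=2\Phi+b^2\|\nabla\ell\|^2$ gives

$$\nabla^2\Phi_b\nabla\Phi_b=\nabla\Phi_b+b\nabla\ell+O(b^2).$$

Taking the inner product with $v$, we obtain

$$-v^\top\nabla\Phi_b\asymp b .\tag{5.1}$$

*Step 2: the function.* In case (a), take $h(t)=t^r$ and $z_j=2^{-j}$. In case (b), take $h(t)=e^{-1/t}$, $h(0)=0$, and $z_j=1/j$. Put $R_j=z_{j-1}-z_j$ and $G_j=h'(z_j)$. For large $j$, on the slab $z_j\le z\le z_{j-1}$,

$$h\asymp G_jR_j,\qquad h'\asymp G_j,\qquad h''\asymp G_j/R_j,\qquad G_j\lesssim R_j^3 .$$

Choose a smooth function $\chi\ge0$ with compact support in $(0,1)$ and $\chi=1$ on $[\frac13,\frac23]$. As for any such function, $(\chi')^2\lesssim\chi$.

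For $L\in(0,1]$, let $\Theta_j$ be the product of $\Phi_{R_j}$ with a cutoff. The cutoff equals $1$ where $\|\mathbf n\|\le\delta_0/2$ and $-1\le\ell\le L/R_j+1$. It is supported where $\|\mathbf n\|<\delta_0$ and $-2<\ell<L/R_j+2$. We choose it so that $\Theta_j$ and each of its derivatives are bounded uniformly in $j$ and $L$.

For $(y,z)\in\mathbb R^4\times\mathbb R$, define

$$f(y,z)=h(|z|)+h\big((\|y\|^2-9)_+\big)+\varepsilon\sum_{j\ge J}G_jR_j\,\chi\Big(\frac{z-z_j}{R_j}\Big)\Theta_j(Y_j),\qquad Y_j=\frac{O_j(y-a_j)}{R_j}.$$

The points $a_j$ and rotations $O_j$ are chosen in Step 5, so that all terms of the sum are supported in $\|y\|\le2$.

These terms have disjoint supports, and the derivatives of order $i$ of the $j$th term are $O(G_jR_j^{1-i})$. Hence $f$ has the stated smoothness. For small $\varepsilon$, the sum is at most $h(z)/2$ in modulus, and its $z$-derivative is at most $h'(z)/2$ in modulus. With $t=\max(|z|,(\|y\|^2-9)_+)$, we get $f\asymp h(t)$ and $\|g\|\gtrsim h'(t)$. This gives the inequalities in (a) and (b).

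We fix $\varepsilon$ first, then $L$ and the constants in (1.2), and finally a large $J$. The run starts at $(0,z_{J-1})$, and its level set is compact. In slab $j$ we drop the index $j$. There $\|g\|\asymp\partial_zf\asymp G$ and $\|H\|\lesssim G/R$.

*Step 3: vertical moves.* Suppose that $Y\in\mathcal T$ and $0\le\ell(Y)\le L/R+\frac12$. We claim that the leftmost eigenvector gives $|m_k(d_k)|\lesssim G^2$.

Let $g^0$ and $H^0$ be the gradient and Hessian obtained by freezing the term $b\ell$ of $\Phi_b$ at its current value. Then

$$\|g-g^0\|\lesssim GR,\qquad \|H-H^0\|\lesssim G .$$

The vector $\tilde T=(O^\top T,0)$ is an eigenvector of $H^0$ and is orthogonal to $g^0$. On $\tilde T^\perp$, the quadratic form of $H^0$ at $(O^\top\xi,\zeta)$ is at least

$$\frac GR\Big(\varepsilon\chi\|\xi\|^2+2\varepsilon\chi'\,(\mathbf n^\top\xi)\,\zeta+c_0\zeta^2\Big),$$

with $c_0>0$ independent of small $\varepsilon$. This is nonnegative for small $\varepsilon$, because $(\chi')^2\lesssim\chi$.

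Let $Hv=\rho v$ with $\rho<0$ and $\|v\|=1$, and let $P$ project onto $\tilde T^\perp$. From $(H^0-\rho I)Pv=P(H^0-H)v$ we get $|\rho|\,\|Pv\|\le\|H-H^0\|$. Therefore

$$|\rho|\,|g^\top v|+|\rho|^3\lesssim G^2+(G/R)\,GR+(G/R)^3\lesssim G^2,$$

which proves the claim.

Now take $s_k=(0,-AG)$ with a large constant $A$. This direction satisfies (1.2) and wins the switching test. It passes the Armijo test because $\|H\|\to0$ as $j\to\infty$. Its length is $o(R)$.

*Step 4: horizontal moves.* Suppose in addition that $\chi=1$ near the current height. Then $H$ is block diagonal. Its leftmost eigenvector is $(O^\top v,0)$, and $|\rho_k|\asymp G/R$. By (5.1), the sign rule selects $v=T+O(R)$, and $-g_k^\top d_k\asymp G^2$.

Take $s_k=-c_1g_k$ with $c_1$ small. Then a curvature step is selected. It passes the Armijo test with $\alpha=1$, since the Taylor remainder is $O\big((G/R^2)(G/R)^3\big)=o(G^2)$.

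The step leaves $z$ unchanged and moves $Y$ by $\lambda v$, where $\lambda\asymp G/R^2\lesssim R$. It increases $\ell$ by an amount comparable to $\lambda$. It changes $\nu$ by $O(\lambda R+\lambda^2)=O(\lambda R)$.

Start from $\ell=0$ and $\nu=\nu^0$, and continue until $\ell\ge L/R$. The total change of $\nu$ is $O(L)$, so $Y$ stays in $\mathcal T$ if $L$ is small. Meanwhile $y$ moves by $(L/S)O^\top e+O(R)$.

*Step 5: the run.* In each slab, move vertically until the middle height is passed, then move horizontally as in Step 4, and then move vertically again.

The value $\bar y$ with which the run enters slab $j$ is determined by the earlier slabs. Choose $O_j$ so that $O_j^\top e$ points from $\bar y$ toward the origin, or arbitrarily if $\bar y=0$. Choose $a_j$ so that $\bar y$ corresponds to $\ell=0$ and $\nu=\nu^0$.

Since $L\|e\|/S\le1$, the $j$th support lies in $\|y\|\le\max(\|\bar y\|,1)+O(R_j)$. Since $\sum_{j\ge J}R_j$ is small, all supports lie in $\|y\|\le2$. In every slab, $y$ moves by $L\|e\|/S+o(1)$. So the run does not converge. $\square$

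The next example shows that convergent runs can have infinite length, and that (1.5) is needed.

**Example 5.2.** On $\mathbb C\times\mathbb C\times\mathbb R$, consider the coercive quartic

$$f(\zeta,\xi,z)=(|\zeta|^2-1)^2+|\xi|^4-z^2|\xi|^2+z^4 .$$

Let $|\zeta|=1$ and $|\xi|=z/2$, with $z>0$ small. Then $f=\frac{13}{16}z^4$ and $\|g\|\asymp z^3$. The vector $(0,i\xi,0)$ is an eigenvector with eigenvalue $-z^2$, and $|\lambda_{\min}|\asymp z^2$.

Fix $\eta\in\{0,1\}$. For $t\in[z^2/4,2z^2]$, let $p$ be the step to

$$\big(e^{i\eta t}\zeta,\ (1-z^2)e^{2it/z}\xi,\ (1-z^2)z\big).$$

Then $p=t(i\eta\zeta,i\xi/|\xi|,0)+O(z^3)$, and its Rayleigh quotient is $\rho=-(1+o(1))z^2/(1+\eta^2)$. By continuity, some $t$ gives $\|p\|=|\rho|$. Moreover,

$$g^\top p=-\tfrac{13}4z^6+\tfrac12z^2t^2+o(z^6)<0 .$$

Both $m_k(p)$ and the change of $f$ equal $-\frac{13}4z^6(1+o(1))$. So with $d_k=p$, $s_k=-c_1g_k$ and $c_1$ small, DFLS takes this step, and the construction repeats. Since $z_{k+1}=z_k(1-z_k^2)$, we have $z_k\to0$ and $\sum z_k^2=\infty$.

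For $\eta=0$, the residual is $O(z^3)$, so (1.5) holds. The run converges and has infinite length. For $\eta=1$, every point of the circle $\{|\zeta|=1,\ \xi=z=0\}$ is a limit point, although $\rho_k\asymp\lambda_{\min}(H_k)$.

The last example shows that (4.4) can fail for the unmodified filter.

**Example 5.3.** Let $h(x)=x^8/8-x^6/6$ and

$$f(x,y)=\varepsilon\big(h(x)+h''(x)y^2\big)+y^4,$$

with $\varepsilon>0$ small. We use exact eigenvectors and stay on the line $y=0$, where $H=\varepsilon\operatorname{diag}(h'',2h'')$. Start at $x=1.2$, so that $F_0>0$, and step to a small $x>0$.

For $0<x\le0.2$, the leftmost eigenvector is orthogonal to $g$. Hence $|m_k(d_k)|\le500\varepsilon^3x^{12}$, whereas $w_k^2\ge\varepsilon^2x^{10}/4$. So Armijo steps along $-g_k$ are taken until $x\in[0.1,0.2]$.

From there, step to $x=1.1$. This is an Armijo step, because the decrease exceeds $0.027\varepsilon$ while $|m_k(s_k)|<0.005\varepsilon$.

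At $x=1.1$ we have $H\succ0$ and $h'>0$. Step back to a point $x>0$ so small that its gradient passes the filter test. Its value is below $F_0$, so this is a filter step. Now repeat the cycle.

All directions satisfy (1.2) with fixed constants, and the noncritical point $(1.1,0)$ is visited infinitely often.

## 6. Conclusion

Under the residual test (1.5) and the condition (4.4), the single-limit hypothesis in the second-order theorem for DFLS follows from the Łojasiewicz inequality on $C^{r-1,1}$ functions, $r\ge4$, with a compact level set, whenever $\theta<1-1/r$. No larger range of exponents is possible. On $C^\infty$ functions, every power-type inequality is enough, but the general KL inequality is not.

The divergent runs in Theorem 5.1 use the freedom in (1.2) and do not extrapolate along $d_k$. We have not determined whether the threshold improves when $s_k=-g_k$ throughout, or when extrapolation is compulsory.
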